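# A Short Proof of the Grid Criterion for Almost Second-degree Stochastic Dominance

Claude

*Autonomous unpublished manuscript*

Luo, Chen and Jaillet select portfolios under almost second-degree stochastic dominance (ASSD) by imposing an approximate condition on a grid of returns. Their method rests on the theorem that this condition implies ASSD. We prove that theorem in a few lines under their assumptions: returns are bounded, and the grid contains the benchmark outcomes. One antiderivative turns both the moment term and the four-case area formula into integrals, and a chord inequality finishes the proof. The same integrals give their error bound, necessary condition and cuts. For finitely many scenarios and a continuous objective, we also show that their iteration converges whenever it produces a candidate at all, provided that the subproblems are solved exactly and the mesh tends to zero. An example shows that it may produce no candidate. Separately, we represent the finite-scenario ASSD constraint exactly by second-order cone constraints.

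*Key words*: portfolio optimization; almost stochastic dominance; linear interpolation; second-order cone programming

## 1. Introduction

A portfolio dominates a benchmark by second-degree stochastic dominance (SSD) when every investor with an increasing concave utility function weakly prefers it. Optimization under this requirement is well developed. For example, Dentcheva and Ruszczyński (2003, 2006) and Luedtke (2008) gave linear formulations for discrete returns, and Post and Kopa (2017) treated third-degree dominance by discretizing the return range.

Because a single extreme utility function can block SSD, Leshno and Levy (2002) proposed tolerating violations of small relative area. Tzeng et al. (2013) corrected the second-degree rule, and their version is the ASSD studied here. Lizyayev and Ruszczyński (2012) and Hu and Stepanyan (2017) designed other relaxations for use in optimization. More recently, Light (2026) and Müller and Wiesel (2026) reduced several almost dominance relations to the sign of one quantity, a viewpoint that we also adopt.

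The closest work is Luo, Chen and Jaillet (2025), hereafter LCJ. They introduced approximate ASSD (AASSD), which can be checked on a grid, and built an iterative method on it. We regard their Theorem 1, that AASSD implies ASSD, as their main theorem, since it certifies every portfolio the method returns. Their proof constructs an auxiliary distribution, locates crossing points and evaluates areas case by case, imports a moment lemma from Luo and Tan (2020), and passes through a chain of ratio inequalities. We know of no other proof. Our contributions are as follows.

- We prove the main theorem at full strength (Theorem 1). The comparison with a chord is LCJ's idea, and we keep it. The auxiliary distribution, crossing points, separate area computations and ratios all disappear, and no outside result is cited.
- We read the other four theorems of LCJ off the same integrals (Theorem 2 and Proposition 1). We also prove the convergence announced in their abstract, for a continuous objective, exactly solved subproblems and vanishing mesh, whenever a candidate is ever found (Theorem 3).
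- We show that, for finitely many scenarios, the grid can be avoided altogether (Theorem 4). This supplement adapts a construction of Bołbotowski and Bouchitté (2024), and no other result depends on it.

Section 2 fixes notation. Section 3 contains the main theorem and the error bound, and Section 4 treats optimization. Sections 5 and 6 discuss the results and conclude. All proofs are in Appendix A.

## 2. Preliminaries

We use the one-period model of LCJ. There are $n$ assets and $T$ scenarios with probabilities $p_t>0$. Asset $i$ returns $x_{i,t}\in[a,b]$ in scenario $t$. A portfolio is a point $\lambda$ of the unit simplex $\Lambda\subset\mathbb R^n$, and its return $X=X_\lambda$ equals $x_t(\lambda)=\sum_i\lambda_ix_{i,t}$ in scenario $t$. The benchmark $Y$ takes values $y_j\in[a,b]$ with probabilities $p'_j>0$, $j=1,\dots,T_b$. Put
$$\Lambda_0=\{\lambda\in\Lambda:\ \mathbb E X_\lambda\ge \mathbb EY\}.$$

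We write $x^+=\max(x,0)$ and $x^-=(-x)^+$. Integrals without limits are over $[a,b]$, and $\tau>1$ is fixed. The difference of the first-order lower partial moments (LPMs) of $X$ and $Y$ is
$$H(z)=H_\lambda(z)=\mathbb E(z-X)^+-\mathbb E(z-Y)^+ .$$

## 3. Approximation of ASSD

We state the dominance conditions with denominators cleared, as LCJ do in their optimization model. This agrees with the ratio form whenever the ratio is defined, and it also covers the case of zero violation.

### 3.1. The exact condition

**Definition 1 (ASSD).** $X$ dominates $Y$ by $\tau$-ASSD if $\mathbb EX\ge\mathbb EY$ and
$$\Phi(\lambda):=\tau\int H^+-\int H^-\le0 .$$

Thus the area on which SSD holds must be at least $\tau$ times the area on which it fails.

### 3.2. The approximate condition

A *grid* is a set $\mathcal D=\{a=d_1<\dots<d_m=b\}$ that contains every $y_j$. Its *cells* are the intervals $[d_s,d_{s+1}]$, with lengths $\Delta_s$, and its *mesh* is $h=\max_s\Delta_s$. Let $L=L_\lambda$ be the function that equals $H$ on $\mathcal D$ and is affine on each cell.

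**Definition 2 (AASSD; LCJ, Definitions 2 and 3).** With $\alpha=H(d_s)$ and $\beta=H(d_{s+1})$, let
$$A_s=\frac{\Delta_s}{2}\times\begin{cases}0,&\alpha\le0,\ \beta\le 0,\\ \beta^2/(\beta-\alpha),&\alpha\le0<\beta,\\ \alpha^2/(\alpha-\beta),&\beta\le0<\alpha,\\ \alpha+\beta,&\alpha>0,\ \beta>0.\end{cases}$$
$X$ dominates $Y$ by $\tau$-AASSD on $\mathcal D$ if $\mathbb EX\ge\mathbb EY$ and
$$\Phi_{\mathcal D}(\lambda):=\tfrac12\left[\mathbb E(b-X)^2-\mathbb E(b-Y)^2\right]+(\tau-1)\sum_sA_s\le0 .$$

LCJ write $\mathbb E(b-X)^2$ in the equal form $\operatorname{Var}X+(b-\mathbb EX)^2$, and likewise for $Y$.

**Theorem 1 (LCJ, Theorem 1).** *For every grid $\mathcal D$, we have $\Phi\le\Phi_{\mathcal D}$. Hence, if $X$ dominates $Y$ by $\tau$-AASSD on some grid, then $X$ dominates $Y$ by $\tau$-ASSD.*

The reason is that the two conditions have the same form:
$$\Phi=\int H+(\tau-1)\int H^+,\qquad \Phi_{\mathcal D}=\int H+(\tau-1)\int L^+. \tag{1}$$
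On each cell $H$ is convex and $L$ is its chord, so $H\le L$.

### 3.3. Error of the approximation

LCJ measure the error by the closeness index $\delta_{\mathcal D,\lambda}=\frac12(\operatorname{Var}\hat X-\operatorname{Var}X)$. Here $\hat X$ is a grid-valued random variable whose LPM equals that of $X$ on $\mathcal D$.

**Theorem 2 (includes LCJ, Theorems 2 and 5).** *For every grid and every portfolio,*
$$0\le\sum_sA_s-\int H^+\le\delta_{\mathcal D,\lambda}\le\frac{h^2}{8}. \tag{2}$$
*Adding grid points does not increase $\sum_sA_s$, $\Phi_{\mathcal D}$ or $\delta_{\mathcal D,\lambda}$. If $X$ dominates $Y$ by $\tau$-ASSD, then $\Phi_{\mathcal D}(\lambda)\le(\tau-1)\eta$ for every $\eta\ge\delta_{\mathcal D,\lambda}$.*

The necessary condition of LCJ is the last statement with $\eta=\max_\lambda\delta_{\mathcal D,\lambda}$, a number they compute by an auxiliary program. The explicit choice $\eta=h^2/8$ is also valid, though it may be looser.

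## 4. Optimization model and algorithm

Let $f$ be continuous on $\Lambda$. The ASSD-constrained problem is
$$v^*=\max\{f(\lambda):\ \lambda\in\Lambda_0,\ \Phi(\lambda)\le0\}, \tag{3}$$
where a maximum over the empty set is $-\infty$.

### 4.1. Cuts for the approximate problem

LCJ handle the constraint $\Phi_{\mathcal D}\le0$ by cutting planes. Fix a cell and a portfolio $\lambda'$. Let $S$ be the part of the cell where $L_{\lambda'}>0$, and let $\bar S$ be the rest of the cell.

**Proposition 1 (LCJ, Theorems 3 and 4).** *For every $\lambda\in\Lambda$,*
$$A_s(\lambda)\ge\left(A_s(\lambda')+\int_S(L_\lambda-L_{\lambda'})\right)^++\left(\int_{\bar S}L_\lambda\right)^+ ,$$
*with equality if $L_\lambda$ is positive on the cell exactly on $S$. The epigraph of the right side is described by finitely many linear inequalities in $\lambda$, the epigraph variable and auxiliary variables.*

### 4.2. The iterative method

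Take grids $\mathcal D_1\subset\mathcal D_2\subset\cdots$ with meshes $h_k\to0$, and write $\Phi_k=\Phi_{\mathcal D_k}$. Choose numbers $\eta_k\in[0,h_k^2/8]$ with $\eta_k\ge\delta_{\mathcal D_k,\lambda}$ for all $\lambda\in\Lambda_0$. The bisection rule and the error constants of LCJ meet these requirements. Iteration $k$ computes
$$\ell_k=\max\{f(\lambda):\lambda\in\Lambda_0,\ \Phi_k(\lambda)\le0\},\qquad u_k=\max\{f(\lambda):\lambda\in\Lambda_0,\ \Phi_k(\lambda)\le(\tau-1)\eta_k\}.$$
A maximizer of the first problem is called a *candidate*.

**Theorem 3.** *Under the assumptions above, the following statements hold.*

1. *$\ell_k\le\ell_{k+1}\le v^*\le u_k$ and $u_k\to v^*$. If (3) is infeasible, then $u_k=-\infty$ for all large $k$.*
2. *If some iteration has a candidate, then $\ell_k\to v^*$, and every limit point of the candidates solves (3).*
3. *Some iteration has a candidate if $Y$ is distributed as the return of a portfolio, or if two feasible portfolios of (3) have different returns in some scenario.*

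Once a candidate exists, the gap $u_k-\ell_k$ therefore falls below any positive tolerance after finitely many iterations. The hypothesis of statement 2 cannot be weakened to feasibility of (3).

**Example 1.** Let $[a,b]=[-1,1]$, $Y=0$ and $\tau=2$. A single asset returns $-1/3$ or $1$ with equal probability. Its mean is positive, and $H(z)=\frac12(z+\frac13)^+-z^+$ on $[-1,1]$. Hence $\int H^+=1/18$ and $\int H^-=1/9$, so $\Phi=0$ and ASSD holds.

Now bisect the grid $\{-1,0,1\}$ repeatedly. The kink at $-1/3$ always lies inside a cell, and $L>H\ge0$ in the interior of that cell. By (1), $\Phi_k>0$ for every $k$, so no candidate is ever found.

### 4.3. An exact formulation

The next result also covers instances such as Example 1.

**Theorem 4.** *A portfolio $\lambda\in\Lambda_0$ dominates $Y$ by $\tau$-ASSD if and only if there are nonnegative $T\times T_b$ arrays $\pi,q,r$ such that, for all $t$ and $j$,*
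$$\sum_j\pi_{tj}=p_t,\qquad \sum_t\pi_{tj}=p'_j, \tag{4a}$$
$$\sum_jq_{tj}\ge p_t\,(b-x_t(\lambda)),\qquad\sum_tq_{tj}\ge p'_j\,(b-y_j), \tag{4b}$$
$$q_{tj}^2\le\pi_{tj}\,r_{tj}, \tag{4c}$$
$$\mathbb E(b-X_\lambda)^2+(\tau-1)\sum_{t,j}r_{tj}\le\tau\,\mathbb E(b-Y)^2. \tag{4d}$$

Constraints (4c) are rotated second-order cones, and (4d) is convex quadratic. For linear $f$, Problem (3) is thus a single second-order cone program with $O(n+TT_b)$ variables.

## 5. Discussion

The saving in Theorem 1 comes from recognizing the four cases of Definition 2 as one divided difference of $(x^+)^2/2$. The same function produces the moment term, so both terms of $\Phi_{\mathcal D}$ become integrals. Everything else in Section 3 and Proposition 1 is then an integrated pointwise inequality.

Several ingredients are borrowed. The moment identity (5) below appears in Luo and Tan (2020), and we rederive it in one line. The random rounding in the proof of Theorem 2 is the splitting operator of Pagès and Wilbertz (2012). The proof of Theorem 3 is the usual strict feasibility argument, with strict convexity supplying the strictly feasible points.

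For Theorem 4, the common dominating distribution and the gluing of two Strassen couplings come from Bołbotowski and Bouchitté (2024), who studied the Zolotarev distance between distributions with equal means. The variables $(\pi,q)$ follow Bołbotowski (2025), and Luedtke (2008) used Strassen's theorem for SSD constraints. What we add is the version for unequal means and its application to ASSD with variable portfolio weights.

Theorem 3 concerns exactly solved subproblems and does not analyze the tolerance of LCJ's inner cutting-plane loop. We have not compared the running time of (4) with that of their method.

## 6. Conclusion

AASSD is ASSD with the LPM difference replaced by its chords in the violation term. This observation proves sufficiency and bounds the error. Together with strict convexity, it gives convergence of grid refinement under the assumptions of Theorem 3.

## Appendix A: Proofs

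**Proof of Theorem 1.** Let $\psi(x)=(x^+)^2/2$, so that $\psi'(x)=x^+$. For $x\in[a,b]$ we have $\int(z-x)^+dz=\psi(b-x)$. Taking expectations gives
$$\int H=\tfrac12\left[\mathbb E(b-X)^2-\mathbb E(b-Y)^2\right]. \tag{5}$$
On cell $s$, the function $L$ runs linearly from $\alpha$ to $\beta$, so
$$\int_{d_s}^{d_{s+1}}L^+=\Delta_s\,\frac{\psi(\beta)-\psi(\alpha)}{\beta-\alpha}=A_s . \tag{6}$$
The quotient is read as $\alpha^+$ when $\alpha=\beta$. Writing out its positive parts gives the four lines of Definition 2.

On each cell, $\mathbb E(z-X)^+$ is convex, and $\mathbb E(z-Y)^+$ is affine because no $y_j$ is interior to the cell. Hence $H$ is convex there and $H\le L$. By (5) and (6),
$$\Phi=\int H+(\tau-1)\int H^+\le\int H+(\tau-1)\int L^+=\Phi_{\mathcal D}.$$
The condition on the means is the same in both definitions. $\square$

**Proof of Theorem 2.** Round $X$ randomly to an endpoint of its cell, with conditional mean $X$. For $d\in\mathcal D$, the map $x\mapsto(d-x)^+$ is affine on every cell, so rounding preserves the LPM at $d$. The rounded variable therefore has the law of $\hat X$. Its LPM is affine on each cell and thus exceeds that of $X$ by exactly $L-H$. Applying (5) to the pair $(\hat X,X)$, whose means are equal, we get
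$$\int(L-H)=\delta_{\mathcal D,\lambda}=\tfrac12\,\mathbb E\operatorname{Var}(\hat X\mid X)\le\frac{h^2}{8}.$$
Integrating $0\le L^+-H^+\le L-H$ and using (6) gives (2).

Since $H\le L$ at any added grid point, refinement can only lower $L$. This proves the monotonicity claims. Finally, (1) and (2) give $\Phi_{\mathcal D}\le\Phi+(\tau-1)\delta_{\mathcal D,\lambda}$, which proves the last claim. $\square$

**Proof of Proposition 1.** By (6), $A_s(\lambda')=\int_SL_{\lambda'}$, so the first bracket equals $\int_SL_\lambda$. Now add the inequalities $\int_BL_\lambda^+\ge(\int_BL_\lambda)^+$ for $B=S$ and $B=\bar S$. Both are equalities when $L_\lambda$ is positive on the cell exactly on $S$.

Each $\int_BL_\lambda$ is a fixed nonnegative combination of $H_\lambda(d_s)$ and $H_\lambda(d_{s+1})$. It is therefore convex and piecewise linear in $\lambda$. Replacing every positive part $w^+$ by a variable $\theta$ with $\theta\ge w$ and $\theta\ge0$ gives the linear description. $\square$

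**Proof of Theorem 3.** The set $\Lambda_0$ is compact and convex, and $\Phi$ and $\Phi_k$ are continuous by (1). All maxima over nonempty sets are therefore attained. By Theorems 1 and 2, on $\Lambda_0$,
$$\Phi\le\Phi_{k+1}\le\Phi_k\le\Phi+(\tau-1)\eta_k,\qquad\eta_k\to0. \tag{7}$$

*Statement 1.* The inequalities follow from (7). A maximizer for $u_k$ satisfies $\Phi\le(\tau-1)\eta_k$, so every limit point of such maximizers is feasible for (3). By compactness, $\limsup u_k\le v^*$, and there are maximizers for only finitely many $k$ if (3) is infeasible.

*Statement 3.* If $X_\lambda$ has the law of $Y$, then $\lambda\in\Lambda_0$ and $H=L=0$, so $\Phi_k(\lambda)=0$. Suppose instead that two feasible portfolios have different returns. By (1) and (5), $\Phi$ is $\frac12\mathbb E(b-X_\lambda)^2$ plus a convex function of $\lambda$. The first term is strictly convex along the segment joining the two portfolios, so $\Phi<0$ on the open segment. By (7), each point of that open segment satisfies $\Phi_k\le0$ for all large $k$.

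*Statement 2.* Let $\lambda^\circ$ be a candidate and let $\lambda^*$ solve (3). If their returns coincide, then $\Phi_k(\lambda^*)=\Phi_k(\lambda^\circ)\le0$ for all large $k$, and so $\ell_k=v^*$. Otherwise, the preceding paragraph gives $\lim\ell_k\ge f(\lambda)$ for each $\lambda$ on the open segment between them. Letting $\lambda\to\lambda^*$ yields $\lim\ell_k=v^*$. Candidates are feasible for (3), so by continuity their limit points are feasible and have value $v^*$. $\square$

**Proof of Theorem 4.** We use the following theorem of Strassen (1965); see Shaked and Shanthikumar (2007, Theorem 4.A.5).

> If $V$ and $Z$ are finitely supported and $\mathbb E(z-V)^+\le\mathbb E(z-Z)^+$ for all real $z$, then they can be coupled so that $\mathbb E[Z\mid V]\le V$.

Let $M(z)=\max\{\mathbb E(z-X)^+,\mathbb E(z-Y)^+\}=\mathbb E(z-Y)^++H(z)^+$. By (1) and (5),
$$2\Phi=\mathbb E(b-X)^2+2(\tau-1)\int M-\tau\,\mathbb E(b-Y)^2 .$$
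It suffices to show that the minimum of $\sum r_{tj}$ over nonnegative arrays satisfying (4a)–(4c) equals $2\int M$.

Given such arrays, draw $(I,J)$ from $\pi$ and put $W=q_{IJ}/\pi_{IJ}\ge0$. By (4c), $q$ vanishes wherever $\pi$ does. Hence (4b) says that $\mathbb E[W\mid I]\ge b-x_I(\lambda)$ and $\mathbb E[W\mid J]\ge b-y_J$. Jensen's inequality gives $M(z)\le\mathbb E(W-b+z)^+$. Integrating and using (4c), we obtain $2\int M\le\mathbb EW^2\le\sum r_{tj}$.

Conversely, $M$ is convex and piecewise linear, vanishes on $(-\infty,a]$, and has slope one on $[b,\infty)$. Its right derivative is thus the distribution function of a finitely supported $Z$ in $[a,b]$, and $M(z)=\mathbb E(z-Z)^+$.

Couple $Z$ with $X$ by Strassen's theorem. Given $X$, draw a scenario $I$ from its conditional law independently of $Z$, so that $\mathbb E[Z\mid I]\le x_I(\lambda)$. Obtain $J$ from $Y$ in the same way, and join the two couplings by making $I$ and $J$ conditionally independent given $Z$. With $B_{tj}=\{I=t,J=j\}$, set
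$$\pi_{tj}=\mathbb P(B_{tj}),\qquad q_{tj}=\mathbb E\big[(b-Z)\mathbf 1_{B_{tj}}\big],\qquad r_{tj}=\mathbb E\big[(b-Z)^2\mathbf 1_{B_{tj}}\big].$$
These arrays are nonnegative and satisfy (4a) and (4b) by construction. Constraint (4c) is the Cauchy–Schwarz inequality, and $\sum r_{tj}=\mathbb E(b-Z)^2=2\int M$. $\square$
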